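# The Price of Class Scores in Semidefinite Robustness Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

The semidefinite certificate of Raghunathan, Steinhardt and Liang proves a one-hidden-layer network robust by examining two classes at a time. The network itself, however, assigns a single score to each class. If every pair of classes can be certified separately, can all of them be certified together? We answer this question in the worst case over datasets, when width is unlimited and every data point must be certified. Suppose that each pair among $k\ge3$ classes can be certified at a sufficiently small $\ell_\infty$ radius $\epsilon$. For fixed $k$, the best radius that scores can guarantee is $\epsilon^{\Theta(\log(1/\epsilon))}$. For $k\ge1/\epsilon$, it is $k^{-\Theta(1/\sqrt\epsilon)}$. For every $k$, we determine its logarithm up to a factor polylogarithmic in $1/\epsilon$. In particular, for large $k$ there is a dataset with $\mathrm{poly}(k)$ pixels on which every pair is certifiable at radius $1/k^2$, while scores can be certified only at radius $e^{-\Omega(k)}$.

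## 1 Introduction

A certified defense proves that no small perturbation of an input changes the prediction. The defense of Raghunathan et al. (2018) is derived for two classes, using a semidefinite program (SDP) that bounds how fast the margin can change. For $k$ classes it is applied to each difference $f^i-f^j$ of class scores, which on MNIST means 45 programs.

This certificate never uses the fact that the pairwise margins are differences of scores. We could instead give each pair its own output $g^{ij}$ and predict the class that wins all of its comparisons. The same number of programs would certify the resulting classifier. Scores impose the additional identities
$$g^{ij}+g^{jl}+g^{li}=0.$$
It is natural to expect these to be harmless. They cost nothing for arbitrary Lipschitz functions, and one-hidden-layer networks are universal approximators.

In this paper, we show that they can cost almost the entire certified radius. Let $R_k(\epsilon)$ be the radius that scores can guarantee on every $k$-class dataset whose pairs are separately certifiable at radius $\epsilon$. Section 2 gives the formal definition.

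**Theorem 1.** *There are absolute constants $c,C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $k\ge3$,*
$$e^{-C\lambda'}\le R_k(\epsilon)\le e^{-c\lambda},$$
*where $\lambda$ and $\lambda'$ are as follows.*

| Number of classes | $\lambda$ | $\lambda'$ |
|---|---|---|
| $k\le\epsilon^{-1/3}$ | $k\log^2(1/\epsilon)$ | $k\log k\,\log^2(1/\epsilon)$ |
| $\epsilon^{-1/3}<k<1/\epsilon$ | $\min\{k,\epsilon^{-1/2}\}$ | $\min\{k\log^2(1/\epsilon),\epsilon^{-1/2}\}\log k$ |
| $k\ge1/\epsilon$ | $\epsilon^{-1/2}\log k$ | $\epsilon^{-1/2}\log k$ |

*The guarantee $e^{-C\lambda'}$ is achieved by ReLU networks in every input dimension. The ceiling $e^{-c\lambda}$ holds on an explicit dataset of dimension $\mathrm{poly}(k/\epsilon)$, for every width and every activation with slopes in $[0,1]$. It holds even if the SDP is replaced by the exact quadratic program that it relaxes.*

Thus the loss is superpolynomial with just three classes, and it grows exponentially with $k$ until $k$ is about $\epsilon^{-1/2}$. The exponent is tight up to constants for fixed $k$ and for $k\ge1/\epsilon$. Elsewhere we leave the logarithmic gaps shown in the table.

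Known lower bounds for intersections of halfspaces do not give this ceiling, since they concern separating one class from all the others. The highest score can select a class that no single output separates. The certificate also normalizes each pair separately, so different pairs can operate at very different scales. Section 3 deals with both freedoms. For the guarantee, Section 4 shows that SDP-certified networks can be multiplied together at a cost independent of dimension and width.

**Notation.** The cube is $[-1,1]^d$. We write $W_h$ for row $h$ of $W$, and $c,C$ for positive absolute constants that may change between occurrences. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. This norm is submultiplicative, and it does not increase when variables are replaced by signed variables or by constants in $[-1,1]$. Throughout, $\epsilon$ is sufficiently small.

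## 2 Setup

**Networks and certificates.** A network is a function $g(x)=b_0+v^\top\sigma(Wx+b)$ with any number $m$ of hidden units, where all difference quotients of $\sigma$ lie in $[0,1]$. Raghunathan et al. bound its $\ell_\infty$ Lipschitz constant by
$$Q(g)=\max_{s\in[0,1]^m,\ t\in[-1,1]^d}t^\top W^\top\mathrm{diag}(v)\,s.$$
They rewrite this as the maximum of $\frac12t^\top W^\top\mathrm{diag}(v)(\mathbf 1+s)$ over $s\in[-1,1]^m$ and $t\in[-1,1]^d$, and then relax scalars to vectors of length at most one. Maximizing over the vectors that replace $s$ and the constant $1$ gives the SDP value
$$S(g)=\tfrac12\max_U\Big(\|v^\top WU\|_2+\sum_h|v_h|\,\|W_hU\|_2\Big).$$
Here and below, $U$ ranges over matrices with $d$ rows, each of Euclidean norm at most one. Neither bound depends on the biases. We will use
$$\frac1{2d}\sum_h|v_h|\,\|W_h\|_1\le Q(g)\le S(g)\le\max_U\sum_h|v_h|\,\|W_hU\|_2\le2S(g).\tag{1}$$
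For the first inequality, take $t$ to be a signed coordinate vector, let $s$ select the positive terms, and average over the $2d$ choices.

**Pairs and scores.** A dataset consists of nonempty finite subsets $X_1,\dots,X_k$ of the cube. It is *pairwise certifiable at radius $\epsilon$* if there are networks $g^{ij}=-g^{ji}$ with
$$g^{ij}(x)\ge\epsilon S(g^{ij})>0\qquad(x\in X_i,\ j\ne i).$$
It is *score certifiable at radius $\gamma$* if there are networks $f^1,\dots,f^k$, sharing a hidden layer, whose differences $f^{ij}=f^i-f^j$ satisfy
$$f^{ij}(x)\ge\gamma S(f^{ij})>0\qquad(x\in X_i,\ j\ne i).\tag{2}$$
Under (2), the certificate of Raghunathan et al. succeeds at every data point for every smaller radius.

For each dataset, take the supremum of the radii $\gamma$ in (2). Then $R_k(\epsilon)$ is the infimum of this quantity over all dimensions and all datasets that are pairwise certifiable at radius $\epsilon$.

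## 3 Ceiling on the certified radius

We first reduce the problem to polynomials (Section 3.1). We then treat three classes (Section 3.2), chain many copies of that case together (Section 3.3), and give a separate argument for large $k$ (Section 3.4). Appendix A contains three standard analytic facts, (A1)–(A3).

Consider variables $z_{ij}\in[-1,1]$ for $i<j$, with $z_{ji}=-z_{ij}$. Class $i$ *wins* on the region
$$\Omega_i(\beta)=\{z:\ z_{ij}\ge\beta\text{ for all }j\ne i\}.$$
In voting language, $i$ is the Condorcet winner. Call real polynomials $P^1,\dots,P^k$ a *$\beta$-rule* if their differences $P^{ij}=P^i-P^j$ satisfy $\|P^{ij}\|_1\le1$ and $P^{ij}\ge0$ on $\Omega_i(\beta)$. Ties are allowed.

**Proposition 2.** *Let $\beta=3\epsilon$. For every $\beta$-rule and every pair $i\ne j$,*
$$\min_{\Omega_i(\beta)}P^{ij}\le e^{-c\lambda}.$$

Because this holds for every pair, we will be able to apply it to the pair with the largest certificate.

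### 3.1 From networks to polynomials

**The dataset.** Let $N=\lceil\epsilon^{-3}\log k\rceil$ and $d=k(k-1)N$. An input contains two patches $u,u'\in\{\pm1\}^N$ for each pair $i<j$. Let $Z_{ij}=\langle u,u'\rangle/N$ be their correlation, and put $Z_{ji}=-Z_{ij}$. Let $X_i$ consist of all inputs with $Z\in\Omega_i(2\epsilon)$.

On these inputs,
$$Z_{ij}=-1+\frac1N\sum_{l=1}^N\big[\mathrm{ReLU}(u_l+u'_l)+\mathrm{ReLU}(-u_l-u'_l)\big].$$
This network has $v^\top W=0$ and $S\le2$. The dataset is therefore pairwise certifiable at radius $\epsilon$.

**Averaging a network.** Given $z$, draw all pixel pairs $(u_l,u'_l)$ independently, with probabilities $(1+z_{ij}u_lu'_l)/4$. For a network $g$, let $P_g(z)$ be its expectation, which is a polynomial in $z$. We claim that
$$\|P_g-g(0)\|_1\le Cd\,Q(g).\tag{3}$$
For one pixel pair,
$$\mathbb E\,e^{\mathrm i(\alpha u_l+\alpha'u_l')}=\cos\alpha\cos\alpha'-z_{ij}\sin\alpha\sin\alpha',$$
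whose coefficient norm is at most one. By independence, the same bound holds for $\mathbb E\,e^{\mathrm iwx}$ for every row vector $w$. Apply (A1) with $T=\|W_h\|_1$. On the cube, it expresses $\sigma(W_hx+b_h)-\sigma(b_h)$ as a series of such exponentials, with absolute coefficient sum at most $C\|W_h\|_1$. Summing over $h$ and using (1) proves (3).

**Deducing the ceiling from Proposition 2.** Suppose (2) holds with $S(f^{ij})$ replaced by the smaller quantity $Q_{ij}=Q(f^{ij})$. Since $f^{ij}$ takes both signs, $|f^{ij}|\le2Q_{ij}$ on the cube.

For $z\in\Omega_i(3\epsilon)$, Hoeffding's inequality shows that the random input lies outside $X_i$ with probability at most $\tau=ke^{-N\epsilon^2/2}$. We have $8\tau\le e^{-\lambda}$, so we may assume $\gamma\ge8\tau$. On $\Omega_i(3\epsilon)$, it follows that
$$P_{f^{ij}}\ge\big(\gamma(1-\tau)-2\tau\big)Q_{ij}\ge\gamma Q_{ij}/4.$$
By (3), dividing all the polynomials $P_{f^i}$ by $Cd\max_{i\ne j}Q_{ij}$ gives a $3\epsilon$-rule. Applying Proposition 2 to a maximizing pair yields $\gamma\le Cd\,e^{-c\lambda}$. Finally, $\log d=o(\lambda)$ as $\epsilon\to0$, uniformly in $k$. This proves the ceiling.

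### 3.2 Three classes

With three classes, no single monomial can control the signs of all the differences. We will show that some monomial does dominate at a suitable scale, unless every difference is tiny near the origin.

**Lemma 3.** *Let $P^1,P^2,P^3$ be real polynomials in $(z_{12},z_{23},z_{31})$. Suppose each $P^{ij}$ is nonnegative on $\Omega_i(\beta)$ and has coefficients of absolute value at most one. If $\beta$ is below an absolute constant, then*
$$|P^{ij}(z)|\le e^{-c\log^2(1/\beta)}\qquad\text{whenever }\|z\|_\infty\le\beta.$$

*Proof.* Let $A_\alpha$ be the largest absolute coefficient of $z^\alpha$ among the differences. Let $n$ be the largest integer with $\beta\,100^{2n}\le\sqrt\beta$. Choose $\alpha\in\{0,\dots,n\}^3$ to maximize
$$A_\alpha\,\beta^{\|\alpha\|_1}\,100^{\|\alpha\|_2^2}.$$
For each coordinate $e$, set $r_e=\beta\,100^{2\alpha_e}\in[\beta,\sqrt\beta]$, and put $M=A_\alpha r^\alpha$. For every $\alpha'\in\{0,\dots,n\}^3$, maximality gives
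$$A_{\alpha'}r^{\alpha'}\le M\,100^{-\|\alpha-\alpha'\|_2^2}.$$
The terms in this box other than $\alpha$ sum to at most $((1+2/99)^3-1)M\le M/10$. The terms outside it sum to at most $\tau=24\beta^{(n+1)/2}$.

Suppose $M>4\tau$, so that all terms other than $\alpha$ sum to less than $M/2$. Since $P^{12}+P^{23}+P^{31}=0$, two of these three differences have a $z^\alpha$ coefficient of absolute value at least $A_\alpha/2$. By cyclic symmetry, take them to be $P^{12}$ and $P^{23}$. At the eight points $(\pm r_1,\pm r_2,\pm r_3)$, each is nonzero and has the sign of its $z^\alpha$ term.

Class 1 wins at both sign patterns $(+,+,-)$ and $(+,-,-)$. So $P^{12}$ is positive at both, and the exponent of $z_{23}$ in $z^\alpha$ is even. But class 2 wins at $(-,+,+)$ and class 3 wins at $(-,-,+)$. So $P^{23}$ changes sign between these points, and the same exponent is odd.

This contradiction gives $M\le4\tau$. For $\|z\|_\infty\le\beta$, we obtain $|P^{ij}(z)|\le1.1M+\tau\le6\tau$. The lemma follows because $n+1\ge c\log(1/\beta)$. ∎

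### 3.3 Chaining the three-class bound

We now prove Proposition 2 for $k<1/\epsilon$. The classes enter in rounds, with two newcomers challenging the current winner. Each round contributes a factor from Lemma 3.

**The rounds.** Let $\ell=\lfloor(k-1)/2\rfloor\ge k/4$. Name the classes $w_0,o_1,s_1,\dots,o_\ell,s_\ell$, with $w_0=i$ and $o_1=j$. If one class is left over, let it lose every comparison by $\beta$.

Round $t$ has three variables $\zeta_t=(a_t,b_t,c_t)$. For each class $l$ introduced before this round, substitute
$$z_{l,o_t}=a_t,\qquad z_{o_t,s_t}=b_t,\qquad z_{s_t,l}=c_t.$$
Call $\zeta_t$ *valid* if it belongs to one of the three-class regions $\Omega_1(\beta),\Omega_2(\beta),\Omega_3(\beta)$. Define $w_t$ to be $w_{t-1}$, $o_t$ or $s_t$, respectively. By induction, $w_t$ beats every other class introduced so far by at least $\beta$. The choice $\zeta^*=(\beta,\beta,-\beta)$ leaves the winner unchanged.

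Put $M_{\ell+1}=1$, and for $t\le\ell$ define
$$M_t=\sup_{\zeta_1,\dots,\zeta_{t-1}\text{ valid}}\big|P^{w_{t-1},o_t}(\zeta_1,\dots,\zeta_{t-1},\zeta^*,\dots,\zeta^*)\big|.$$
In particular, $M_1$ is the value of $P^{ij}$ at a point of $\Omega_i(\beta)$.

**The gain per round.** Let $L\ge2$, with $\beta L^2$ small enough for Lemma 3. We claim that
$$M_t\le\theta\,(M_{t+1}+e^{-L}),\qquad\theta=C\exp\!\Big(-c\log^2\frac1{\beta L^2}\Big).\tag{4}$$
For $t=\ell$, this follows directly from Lemma 3. For $t<\ell$, fix valid earlier rounds and set all later rounds to $\zeta^*$. For $l\in\{w_{t-1},o_t,s_t\}$, consider the three-variable polynomial
$$p_l(\zeta_t)=P^{l,o_{t+1}}.$$
It has coefficient norm at most one. On the region where $l$ wins round $t$, it is bounded in absolute value by $M_{t+1}$. That region contains a product of three intervals of the form $\pm[\beta,1/2]$.

Delete the terms of degree above $\lceil2L\rceil$. On the complex polydisc of radius $1/2$, this changes $p_l$ by at most $e^{-L}$. Apply (A2) to the truncated polynomial in each variable, with $r=L^{-2}$. On the polydisc of radius $L^{-2}$, we get
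$$|p_l|\le B:=C(M_{t+1}+e^{-L}).$$

By Cauchy's coefficient estimate, the three polynomials $p_l(\zeta/L^2)/(2B)$ have coefficients of absolute value at most $1/2$. Their differences satisfy the sign conditions of Lemma 3 with $\beta L^2$ in place of $\beta$. Applying the lemma at $\zeta=L^2\zeta^*$ proves (4).

**Choosing $L$.** If $\theta\le1/2$, iterating (4) gives
$$M_1\le\theta^\ell+e^{-L}.$$
For $k\le\epsilon^{-1/3}$, take $L=\beta^{-2/5}$. Then $\theta\le e^{-c\log^2(1/\epsilon)}$ and $L\ge k\log^2(1/\epsilon)$. For $\epsilon^{-1/3}<k<1/\epsilon$, take $L=c\beta^{-1/2}$, with $c$ small enough that $\theta\le1/2$. In both cases $M_1\le e^{-c\lambda}$.

### 3.4 Many classes

For $k\ge1/\epsilon$, we accumulate a small gain from each class. The quantity we track is how well a polynomial can approximate the *winning score*.

Write $I_\pm=\pm[\beta,1/2]$ and $J_\pm=\pm[\beta,2\beta]$, and let $\nu$ be the uniform distribution on $J_-$. For a degree $D$ to be chosen, let $K=e^{C(1+D\sqrt\beta)}$ be as in (A3), and put $\eta=(2K)^{-6}$.

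**Lemma 4.** *Let $p,p',q$ be real univariate polynomials of degree at most $D$, and let $E>0$. Suppose that*

- *on $I_-$: $|p-q|\le E$, $\ |p'-q|\le E$ and $p'\ge-\eta E$;*
- *on $I_+$: $|q|\le E$ and $p\le\eta E$.*

*Then $\int(p-p')\,d\nu\le(2-\eta)E$.*

*Proof.* Normalize $E=1$ and put $\phi=q+1-p$. On $I_-$, we have $0\le\phi\le2$ and $p-p'\le2-\phi$. We are done if $\int\phi\,d\nu\ge\eta$.

Otherwise, (A3) gives $|\phi|\le K\sqrt\eta$ on $J_+$. Hence, on $J_+$,
$$0\le q+1=\phi+p\le2K\sqrt\eta=(2K)^{-2}.$$
Since $|q+1|\le2$ on $I_+$, a second application of (A3) gives $q+1\le1/2$ on $J_-$. There we have $p-p'\le q+1+\eta\le2-\eta$. ∎

**A list of classes.** Number the classes $0,\dots,k-1$, with $i=0$ and $j=1$. Let $\gamma=\min_{\Omega_0(\beta)}P^{01}$. Substitute $z_{tl}=a_t$ for all $l<t$, where $a_t\in I=I_+\cup I_-$. The winner is the last $t$ with $a_t>0$, or class $0$ if there is none. Let $w_t$ be the winner among classes $0,\dots,t$.

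Subtract $P^0$ from all scores, and then delete all terms of degree above $D$. On $I^{k-1}$, the scores are now bounded by one in absolute value, and every difference has changed by at most $\delta=2^{-D}$.

Let $P^l_t(a_1,\dots,a_t)$ be the average of $P^l$ over independent later variables with law $\nu$. These later variables are negative, so they do not change the winner. Define the continuous function $V_t=P_t^{w_t}$ on $I^t$. Let $E_t\le1$ be its uniform distance from the space $\mathcal P_t$ of polynomials of degree at most $D$ in each variable.

**The gain per class.** We claim that, for $1\le t\le k-2$,
$$E_t\ge\delta/\eta\quad\Longrightarrow\quad E_{t+1}\ge e^{\eta/2}E_t.\tag{5}$$
By Hahn–Banach, there is a signed measure of total variation one that annihilates $\mathcal P_t$ and integrates $V_t$ to $E_t$. Since $\mathcal P_t$ contains the constants, this measure equals $(\pi-\pi')/2$ for probability measures $\pi,\pi'$ on $I^t$.

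Writing $a=a_{t+1}$, define
$$Y=P_{t+1}^{w_t}-P_{t+1}^{t+1},\qquad p(a)=\int Y\,d\pi,\qquad p'(a)=\int Y\,d\pi'.$$
Both $p$ and $p'$ are polynomials of degree at most $D$. Both are at least $-\delta$ on $I_-$ and at most $\delta$ on $I_+$. Averaging $Y$ over $a\sim\nu$ gives $V_t$ minus a member of $\mathcal P_t$, so
$$\int(p-p')\,d\nu=2E_t.\tag{6}$$

Next, $V_{t+1}-P_{t+1}^{t+1}=Y\,\mathbb 1[a<0]$. Choose $\tilde q\in\mathcal P_{t+1}$ within $E=E_{t+1}$ of this function, and put
$$q(a)=\int\tilde q\,d\pi=\int\tilde q\,d\pi'.$$
Then $|p-q|,|p'-q|\le E$ on $I_-$, and $|q|\le E$ on $I_+$. With (6), this gives $E\ge E_t$, and hence $\delta\le\eta E$. Lemma 4 now gives $2E_t\le(2-\eta)E_{t+1}$, proving (5).

**Starting the induction.** We have $V_1-P_1^1=(P_1^0-P_1^1)\mathbb 1[a_1<0]$. A best approximation to this function is bounded by $E_1$ on $I_+$. By (A3), it is bounded by $KE_1$ at $-\beta$, where the function itself is at least $\gamma-\delta$. Thus $\gamma\le\delta+(K+1)E_1$. Combining this with (5) and $E_{k-1}\le1$ gives
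$$\gamma\le\delta+(K+1)\max\{\delta/\eta,\ e^{-\eta(k-2)/2}\}.$$

Take $D=\lceil c_1\beta^{-1/2}\log k\rceil$, with $c_1$ a small enough absolute constant that $1/\eta\le k^{1/4}$. Since $k\ge1/\epsilon$,
$$\eta(k-2)/2\ge k^{3/4}/4\ge\epsilon^{-1/2}\log k.$$
Therefore $\gamma\le e^{-c\epsilon^{-1/2}\log k}$. This completes the proof of Proposition 2.

## 4 Building the scores

To obtain scores, we will apply a polynomial to the pairwise networks. A product of networks is generally not a one-hidden-layer network. We therefore need to approximate it while controlling the certificate.

**Proposition 5.** *Let $g_1,\dots,g_M$ be networks with $S(g_e)\le1$ and $|g_e|\le1$ on the cube. Let $P$ be a real polynomial of degree $D\ge1$, and let $0<\delta\le\|P\|_1$. There is a ReLU network $f$ with $|f-P(g_1,\dots,g_M)|\le\delta$ on the cube and*
$$S(f)\le\|P\|_1\big(2^D\|P\|_1/\delta\big)^C.$$

The bound is independent of $d$, $M$ and the widths. We prove it by passing through finite trigonometric sums $F(x)=\sum_wc_we^{\mathrm iwx}$, with the norm
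$$\|F\|_*=\max_U\sum_w|c_w|\,(1+\|wU\|_2).$$
This norm is submultiplicative, because frequencies add under multiplication and
$$1+\|(w+w')U\|_2\le(1+\|wU\|_2)(1+\|w'U\|_2).$$

**From networks to trigonometric sums.** Let $g$ be one of the $g_e$. We show that for every integer $T\ge1$ there is a real $F$ with
$$\|F\|_*\le CT^2,\qquad|F-g|\le C/T\ \text{ on the cube}.\tag{7}$$
Absorb the units with $v_hW_h=0$ into the bias; if none remain, (7) is immediate. For a positive probability vector $\pi$, consider
$$\sum_h\frac{v_h^2\|W_hU\|_2^2}{\pi_h}.$$
This is convex in $\pi$ and linear in $UU^\top$, which ranges over a compact convex set. By (1), its infimum over $\pi$ is $(\sum_h|v_h|\|W_hU\|_2)^2\le4$. The minimax theorem gives a single $\pi$ for which it is at most $5$ for every $U$.

Set $w_h=|v_h|W_h/\pi_h$. Rescaling the units gives
$$g(x)=g(0)+\sum_h\pi_h\psi_h(w_hx),\qquad\max_U\sum_h\pi_h\|w_hU\|_2^2\le5,\tag{8}$$
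where each $\psi_h$ is 1-Lipschitz and vanishes at zero. Taking $U=x$ shows that $\sum_h\pi_h(w_hx)^2\le5$ throughout the cube.

Replace $\psi_h$ by the Fourier series in (A1), truncated at $n_0=T^4$. The error at $t$ is at most
$$2|t|\,\mathbb 1[|t|>T]+C/T\le(2t^2+C)/T.$$
Averaging with (8) proves the error bound in (7). Also, (A1) gives
$$\|F\|_*\le1+C\max_U\sum_h\pi_h\big(T+T^2\|w_hU\|_2\big)\le CT^2.$$

**Multiplying.** By homogeneity, assume $\|P\|_1=1$. Apply (7) with $T=2^n$ and take successive differences. On the cube, this gives
$$g_e=\sum_{n\ge0}G_{e,n},\qquad|G_{e,n}|\le C2^{-n},\qquad\|G_{e,n}\|_*\le C4^n.$$
Expand each monomial of degree $r\le D$, and keep the terms whose indices satisfy $n_1+\dots+n_r\le n^*$. The discarded terms are bounded in total by
$$C^r2^{-n^*/2}\sum_{n_1,\dots,n_r\ge0}2^{-(n_1+\dots+n_r)/2}\le C^D2^{-n^*/2}.$$
The retained terms have total $*$-norm at most
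$$C^r8^{n^*}\sum_{n_1,\dots,n_r\ge0}2^{-(n_1+\dots+n_r)}\le C^D8^{n^*}.$$
Taking $n^*=O(D+\log(1/\delta))$ gives a real $F$ within $\delta/2$ of $P(g_1,\dots,g_M)$, with $\|F\|_*\le B:=(2^D/\delta)^C$.

**Returning to a ReLU network.** Write $F(x)=\sum_w|c_w|\cos(wx+\theta_w)$ and put $T=8B/\delta$. Replace each cosine by its piecewise linear interpolant on a grid of $[-T,T]$, continued as a constant outside. With a fine enough grid, the error at $t$ is at most $\delta/(4B)+2|t|/T$. Since $\sum_w|c_w|(1+|wx|)\le B$ on the cube, the total error is at most $\delta/2$.

The slope of each interpolant has total variation at most $2T+2$. The interpolant is therefore a constant plus shifted ReLUs whose absolute coefficients sum to at most $2T+2$. By (1), the resulting network has $S(f)\le(2T+2)B$. This proves Proposition 5. ∎

**The final scores.** Take a dataset that is pairwise certifiable at radius $\epsilon$. Rescale so that $S(g^{ij})=1/2$, and put $\beta=\epsilon/2$. Each $g^{ij}$ takes both signs, so $|g^{ij}|\le1$ on the cube. Moreover, $g^{ij}\ge\beta$ on $X_i$.

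Suppose that polynomials $p\ge0$ and $q>0$ on $[-1,1]$ satisfy
$$p/q\ge1\ \text{ on }[-1,0],\qquad p/q\le\frac1{4k}\ \text{ on }[\beta,1].\tag{9}$$
Following Beigel et al. (1995), define the polynomials
$$P^i(z)=\Big(\frac12-\sum_{j\ne i}\frac{p(z_{ij})}{q(z_{ij})}\Big)\prod_{j\ne i}q(z_{ij}),$$
and put $\rho=\frac14(\min_{[-1,1]}q)^{k-1}$. Evaluated at $z_{ij}=g^{ij}(x)$, the polynomial $P^i$ is at least $\rho$ on $X_i$ and at most $-\rho$ on every other class.

Use Proposition 5 to approximate each $P^i$ within $\rho/2$, and concatenate the hidden layers. The resulting scores satisfy $f^{ij}\ge\rho$ on $X_i$, and $S(f^{ij})\le S(f^i)+S(f^j)$. Thus (2) holds with
$$\log(1/\gamma)\le C\max_i\big(\deg P^i+\log(2\|P^i\|_1/\rho)\big).\tag{10}$$
We use two classical choices of $p$ and $q$.

*Newman's construction.* Let $n=\lceil\log_2(1/\beta)\rceil$ and $\ell=\lceil\log_5(4k)\rceil$, and take
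$$p(z)=\prod_{s=0}^n(2^{-s}-z)^{2\ell},\qquad q(z)=\prod_{s=0}^n(4^{-s}+z^2)^\ell.$$
For $t>0$, the ratio $(t-z)^2/(t^2+z^2)$ is at least one for $z\le0$, at most one for $z\ge0$, and at most $1/5$ on $[t/2,2t]$. This proves (9). Both polynomials have degree $2\ell(n+1)$ and coefficient norm at most $4^{\ell(n+1)}$, and $\min q=2^{-\ell n(n+1)}$. So (10) is $O(k\log k\log^2(1/\epsilon))$.

*Chebyshev's construction.* Take $q=1$ and
$$p(z)=\mathcal T_n(1+\beta-z)^2/\mathcal T_n(1+\beta)^2,$$
where $\mathcal T_n$ is the Chebyshev polynomial. Since $\mathcal T_n(1+\beta)\ge\frac12(1+\sqrt{2\beta})^n$, condition (9) holds for some $n=O(\epsilon^{-1/2}\log k)$. Here $\deg P^i=2n$, $\|P^i\|_1\le kC^n$ and $\rho=1/4$. So (10) is $O(\epsilon^{-1/2}\log k)$.

Taking the better choice completes the proof of Theorem 1.

## 5 Other bounds and classifiers

**Spectral and Frobenius bounds.** Raghunathan et al. also consider $\sqrt d\,\|W\|_2\|v\|_2$ and $\sqrt d\,\|W\|_F\|v\|_2$. Both are at least $Q$, so the ceiling applies to them. It also applies to every tighter convex relaxation that still bounds $Q$ from above.

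**Actual robustness.** In a pairwise certifiable dataset, distinct classes are at $\ell_\infty$ distance at least $2\epsilon$. The scores $-\mathrm{dist}_\infty(x,X_i)$ have 2-Lipschitz differences and margin at least $2\epsilon$, so they lose nothing. Approximating them uniformly on $[-2,2]^d$ gives one-hidden-layer scores that are robust at any prescribed radius below $\epsilon$. The loss in Theorem 1 is thus a loss of certifiability.

**A second hidden layer.** Normalize $S(g^{ij})=1$ and set $f^i=-\sum_{j\ne i}\mathrm{ReLU}(-g^{ij})$. These scores have margin at least $\epsilon$. Composing the pairwise certificates bounds the Lipschitz constant of each difference by $2(k-1)$. One extra layer therefore restores a radius of $\epsilon/(2k-2)$.

## 6 Discussion

A certificate that handles classes in pairs can be far more effective on a classifier that also handles them in pairs. Keeping separate outputs $g^{ij}$ avoids the loss in Theorem 1 and requires no additional SDPs.

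**Related work.** Wang et al. (2022) show that $S$ approximates $Q$ within Grothendieck's constant. Huster et al. (2018) show that $Q$ can be loose on oscillating functions, and Zhang et al. (2022) limit the radius that layerwise $\ell_\infty$-Lipschitz networks can certify on Boolean data. These obstructions already occur with one output. In our setting, every two-class problem is certifiable by assumption.

All-pairs classification is classical (Hastie & Tibshirani, 1998). The closest comparison we know is by Daniely et al. (2012), who prove that linear all-pairs classifiers are strictly more expressive than linear scores once there are enough classes. With a wide hidden layer, both kinds of classifier can fit any finite dataset, and the question becomes one of margin. We know of no earlier bound on this loss for certified networks.

**Intersections of halfspaces.** The polynomials at the end of Section 4 are not new. They come from Newman (1964), Beigel et al. (1995) and Klivans & Servedio (2008). Beygelzimer et al. (2019) use such constructions to turn linear scores into one-versus-rest kernel classifiers, with essentially our two rates. The new part of our guarantee is Proposition 5, which makes these constructions available under the SDP certificate.

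Lower bounds for intersections go back to Minsky & Papert (1969) and include those of Sherstov (2013, 2018) and Bun et al. (2019). They concern the sign of one function, whereas we constrain only the largest of several. The distinction matters. Separating one quadrant of the $(a,b)$ plane from the rest is the standard hard intersection, yet the four linear scores $\pm a\pm b$ identify the quadrant.

**Techniques.** The parity encoding in Section 3.1 follows its use in communication complexity (see Linial & Shraibman, 2009). Lemma 3 uses the maximal-term idea from Wiman–Valiron theory. The accumulation along a list is inspired by Beigel's (1994) weight bound for decision lists. Section 4 combines Barron's (1993) Fourier viewpoint, a Grothendieck–Pietsch change of density, and Smolyak's (1963) truncation of products.

**Limitations.** Our results are worst-case and concern small $\epsilon$; they make no prediction about MNIST. The ceiling requires certifying every point of a large dataset. We have not proved it when a constant fraction of points may be abandoned. The guarantee places no limit on width. Finally, we do not know whether the factor $\log k$ in the first row of Theorem 1 is necessary.

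## A Analytic facts

**(A1) Fourier series.** Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and let $T>0$. Extend its restriction to $[-T,T]$ by repeated reflection at the endpoints. The result is a $4T$-periodic, 1-Lipschitz function
$$\tilde\psi(t)=\sum_nc_ne^{\mathrm i\omega_nt},\qquad\omega_n=\frac{\pi n}{2T},$$
with $|\tilde\psi(t)|\le\min\{|t|,T\}$. Parseval's identity gives $\sum_n\omega_n^2|c_n|^2\le1$. By Cauchy–Schwarz, for $n_0\ge1$,
$$\sum_n|c_n|\le CT,\qquad\sum_{|n|>n_0}|c_n|\le\frac{CT}{\sqrt{n_0}},\qquad\sum_{|n|\le n_0}|\omega_nc_n|\le\sqrt{2n_0}.$$

**(A2) Growth.** Let $\beta\le r\le1/4$. A complex polynomial of degree at most $D$ that is bounded by one on $I_+=[\beta,1/2]$ or on $I_-=-I_+$ is bounded by $e^{CD\sqrt r}$ on the disc $|\zeta|\le r$.

To see this, map the interval affinely to $[-1,1]$. The disc lands within $16r$ of an endpoint. Now use Bernstein's inequality
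$$|p(w)|\le\big|w+\sqrt{w^2-1}\big|^D\max_{[-1,1]}|p|,$$
with the branch for which $|w+\sqrt{w^2-1}|\ge1$.

**(A3) Propagation of smallness.** Let $\beta\le1/3200$ and $K=e^{C(1+D\sqrt\beta)}$, with $C$ sufficiently large. Let $\phi$ be a real polynomial of degree at most $D$, with $|\phi|\le2$ on $I_+$ or on $I_-$. Then $|\phi|\le K$ on $[-2\beta,2\beta]$. If, in addition, the mean of $|\phi|$ on $J_+=[\beta,2\beta]$ or on $J_-=-J_+$ is at most $\xi\in(0,1]$, then $|\phi|\le K\sqrt\xi$ on $[-2\beta,2\beta]$.

By (A2), $|\phi|\le K_0:=2e^{CD\sqrt\beta}$ on the disc of radius $800\beta$, which proves the first claim. The degree-$n$ Taylor polynomial $\phi_n$ therefore has error at most $K_0400^{-n}$ on $[-2\beta,2\beta]$.

Markov's polynomial inequality bounds the maximum of $|\phi_n|$ on the chosen interval $J_\pm$ by $C(n+1)^2$ times its mean. Bernstein's inequality extends this bound to $[-2\beta,2\beta]$ at a cost of $14^n$. Hence, on that interval,
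$$|\phi|\le C\,20^n\big(\xi+K_0400^{-n}\big).$$
Taking $n=\lfloor\log_{400}(1/\xi)\rfloor$ gives $|\phi|\le CK_0\sqrt\xi$, as required.
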